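# Imitating Model Predictive Control without the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many demonstrations are needed to imitate a model predictive controller when nothing is assumed about the form of its control law. We consider linear systems with unknown convex constraints and known log-concave distributions of initial states and disturbances. We show that least squares on offline demonstrations yields a controller that nearly matches the expert's expected cost and, with high probability, exceeds no constraint by more than a fraction $\varepsilon$ of its width. When the dimensions and the horizon are at most $d$, the method uses $d^{O(\log d/\varepsilon)}$ demonstrations. This bound involves no model class, Lipschitz constant, stability margin or number of constraints. It is optimal up to the constant in the exponent, even among learners that interact with the system and observe optimal values. The main tool is a noise operator for arbitrary log-concave distributions, built from the moment map, which we prove has few large eigenvalues.

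## 1 Introduction

Model predictive control (MPC) handles constraints by solving an optimization problem at every time step, which can be too slow for the system being controlled. Explicit MPC moves this work offline [3], but the number of regions it stores can be exponential. A popular alternative is to fit a controller to demonstrations of MPC [16, 18]. This raises a basic question: how many demonstrations does it take before the learned controller inherits the stability, constraint satisfaction and cost of the expert?

Ahn, Mhammedi, Mania, Hong and Jadbabaie [1] gave an answer by adapting the forward training algorithm of Ross and Bagnell [26]. They tighten the expert's constraints, collect data on-policy, and switch to the linear quadratic regulator (LQR) after a transient. Their bound scales with $\ln|\Pi|$, where $\Pi$ is a class assumed to contain the expert. The complexity of MPC itself therefore enters through an assumption. The same is true of the analysis of behavior cloning by Foster, Block and Misra [14].

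Other approaches pay a different price. Pfrommer et al. [25] smooth the expert, and assume a learner that matches its values and Jacobians. Li and You [22] need no realizability assumption, but their networks have size exponential in the state dimension and depend on the Lipschitz constant of the MPC law. Convex interpolation of stored solutions [17] preserves constraints exactly. However, the convex hull of $n$ points in a $d$-dimensional ball covers at most a fraction $n2^{-d}$ of it [11].

We show that constraint tightening alone makes MPC learnable with far fewer than exponentially many demonstrations. Our contributions are as follows.

- We prove that every log-concave distribution on $\mathbb R^d$ has a Markov operator that multiplies centered linear functions by $\rho$ and has only $(d+k)^{O(k)}$ eigenvalues above $\rho^k$. No independence between coordinates is needed. In particular, the result covers the uniform distribution on the feasible domain of an MPC problem.

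- We use this operator to imitate an arbitrary expert from offline data. For fixed tolerances, polynomially many demonstrations suffice to satisfy each linear constraint with high probability. Quasi-polynomially many suffice to satisfy all convex constraints at once. For MPC, this gives convergence, constraint satisfaction and near-expert cost over an infinite horizon.

- We prove a matching quasi-polynomial lower bound for MPC experts. It holds for on-policy learners and for learners that see the optimal value of each demonstration, a possibility raised in [1].

Our results concern the number of demonstrations. They also bound the running time when the eigenfunctions of the operator can be evaluated efficiently, as for boxes and Gaussians. We do not give an efficient way to compute them in general.

## 2 The Spectral Cloning Algorithm for Control

In this section we present the algorithm for a general expert. We specialize it to MPC in Section 3. Consider the system

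$$x_0=w_0,\qquad x_t=Ax_{t-1}+Bu_{t-1}+w_t\quad(1\le t<T),\tag{2.1}$$

with $x_t\in\mathbb R^{d_x}$ and $u_t\in\mathbb R^{d_u}$. We write $z_t=(x_t,u_t)$ and $z=(z_0,\dots,z_{T-1})\in\mathbb R^p$, where $p=T(d_x+d_u)$.

**Assumption 2.1.** The vectors $w_t$ are independent, and their laws $\mu_t$ are log-concave and known. The expert chooses $u_t$ from $w_0,\dots,w_t$ and private randomness independent of $w$. Its trajectory $z^\star$ satisfies $\mathbb E\|z^\star\|^2<\infty$.

Log-concave laws include Gaussians, uniform distributions on convex bodies and point masses, so noiseless systems are covered. The expert need not be continuous, Markov or optimal.

A demonstration is an independent copy of $(w,z^\star)$. At deployment the controller observes $w_t$, which it can recover from the states if it knows $A$ and $B$. It knows neither the constraints nor the cost. For a convex set $\mathcal K$, define

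$$\mathcal K_\varepsilon:=\mathcal K+\varepsilon(\mathcal K-\mathcal K).$$

This relaxes each supporting halfspace by $\varepsilon$ times the width of $\mathcal K$ in that direction. If $\mathcal K=-\mathcal K$, then $\mathcal K_\varepsilon=(1+2\varepsilon)\mathcal K$.

**Averaging the Expert:** An average of admissible trajectories is admissible, and it solves (2.1) for the averaged $w$. Suppose we average over a random $w'$ whose mean is $w$, shrunk slightly toward $\mathbb Ew$. Undoing the shrinkage gives a trajectory for $w$ itself that only slightly exceeds the constraints. If the averaging operator has few large eigenvalues, this trajectory is easy to learn, however complicated the expert is. Our first theorem supplies such an operator. Its proof is in Appendix A.

**Theorem 2.2 (Noise Operator).** *Let $\mu$ be a log-concave probability measure on $\mathbb R^d$ and let $\rho\in[1/2,1)$. There is an exchangeable pair $(X,X')$ with marginals $\mu$ whose operator $Pf(X):=\mathbb E[f(X')\mid X]$ on $L^2(\mu)$ has the following properties.*

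1. *$\mathbb E[X'\mid X]=\rho X+(1-\rho)\mathbb EX$.*
2. *$0\le\langle Pf,f\rangle\le\rho\|f\|_2^2$ whenever $\mathbb Ef=0$.*
3. *$P$ is compact. For every integer $k\ge1$, it has at most $(80(d+k))^{2k}$ eigenvalues larger than $\rho^k$, counted with multiplicity.*
4. *An eigenfunction $\phi$ with eigenvalue $\rho^\ell$ satisfies $\|\phi\|_4\le6^\ell\|\phi\|_2$.*

Property 1 is Stein's linearity condition [28], and the difficulty is to combine it with property 3. Keeping $X$ with probability $\rho$ and resampling it otherwise gives properties 1 and 2, but then every centered function has eigenvalue $\rho$. Langevin dynamics generally violates property 1.

We use the diffusion associated with the moment map of $\mu$ [4, 10]. Its curvature bound and linear eigenfunctions are due to Kolesnikov [21] and Klartag [19], and Fathi [12] connected it to Stein's method. We add the eigenvalue count, which is uniform over all log-concave measures. Milman [24] studies related links between hypercontractivity and eigenvalue growth.

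**The Features:** Given $\varepsilon,\delta\in(0,1)$, set

$$\rho:=\frac1{1+\varepsilon/2},\qquad k:=1+\Big\lceil\frac3\varepsilon\ln\frac3{\varepsilon\delta}\Big\rceil.\tag{2.2}$$

Let $P_t$ be the operator of Theorem 2.2 for $\mu_t$. Choose an orthonormal eigenbasis $\phi_{t,0}=1,\phi_{t,1},\dots$ with eigenvalues $\sigma_{t,j}$. For a multi-index $\alpha$, put

$$\phi_\alpha(w):=\prod_t\phi_{t,\alpha_t}(w_t),\qquad\sigma_\alpha:=\prod_t\sigma_{t,\alpha_t}.$$

Let $t(\alpha)$ be the last time with $\alpha_t\neq0$, and let $t(0)=0$. Define the shrinkage factors $\theta_0:=1$ and $\theta_\alpha:=\sigma_\alpha/\rho\le1$ for $\alpha\ne0$. We retain the features in $\mathcal I:=\{\alpha:\sigma_\alpha>\rho^k\}$ and write $M:=|\mathcal I|$.

> **SPECTRAL CLONING.** The input is $n$ demonstrations. Every regression is ordinary least squares on these data.
>
> **Stage 0:** Regress $z$ on $(\phi_\alpha(w))_{\alpha\in\mathcal I}$. Keep the coefficients $\hat c_\alpha\in\mathbb R^p$ with $t(\alpha)=0$.
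>
> **Stage $t\ge1$:** Regress $z$ on the features in $\mathcal I$ with $t(\alpha)\ge t$, together with $(1,z_0,\dots,z_{t-1})$. Keep the coefficients $\hat c_\alpha$ with $t(\alpha)=t$.
>
> **Output:** The controller that at time $t$ applies the $u_t$-block of
> $$\hat z(w):=\sum_{\alpha\in\mathcal I}\theta_\alpha\,\phi_\alpha(w)\,\hat c_\alpha .$$

Regression on low eigenfunctions follows the low-degree method of learning theory [20, 23]. The output is a disturbance feedback controller, like the affine and polynomial controllers of [5, 15].

### 2.1 The Sample Complexity of Spectral Cloning

We can now state the main result. Its proof is in Appendix B.

**Theorem 2.3.** *Under Assumption 2.1,*

$$M\le(T+1)^k\,(80(d_x+k))^{4k}.$$

*If only $w_0$ is random, then $M\le(80(d_x+k))^{2k}$. Let $n\ge C^kM^6p^{10}$, where $C$ is a universal constant. With probability at least $1-\delta$ over the demonstrations, the learned controller is causal, its closed-loop trajectory is $\hat z$, and the following hold simultaneously.*

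**(a)** *For every $H\succeq0$,*
$$\mathbb E[\hat z^\top H\hat z]\le(1+\delta)\,\mathbb E[z^{\star\top}Hz^\star].$$

**(b)** *For every slab $\mathcal K=\{z:l\le a^\top z\le h\}$ containing $z^\star$ almost surely, $\mathbb P[\hat z\notin\mathcal K_\varepsilon]\le\delta$.*

**(c)** *For every closed convex $\mathcal K\subseteq\mathbb R^p$ containing $z^\star$ almost surely, $\mathbb P[\hat z\notin\mathcal K_\varepsilon]\le p\delta$.*

*The probabilities and expectations in (a)–(c) refer to a fresh rollout.*

**Remark 2.4 (Sample Complexity).** For fixed $\varepsilon$ and $\delta$, the number $k$ is constant, so (a) and (b) require polynomially many demonstrations. To obtain failure probability $\delta$ in (c), run the algorithm with $\delta/p$. If $d_x,d_u,T,1/\varepsilon$ and $1/\delta$ are at most polynomial in $d$, this uses $d^{O(\log d/\varepsilon)}$ demonstrations. We have not optimized the constants.

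**Distribution Shift:** The law of $w$ does not depend on the controller, so the features have the same distribution in training and deployment. An unstable $A$ could still amplify errors in the predicted inputs. This does not happen because least squares reproduces linear identities in the data, so $\hat z$ satisfies (2.1) exactly. The same superposition principle underlies the work of Willems et al. [32]. For nonlinear systems, offline imitation can suffer exponential compounding [27].

**Explicit Features:** For a standard Gaussian, the Ornstein–Uhlenbeck operator satisfies Theorem 2.2 and the features are Hermite polynomials. For the uniform law on $[-1,1]^d$, the semigroup generated by $\frac12\sum_i\partial_i((1-x_i^2)\partial_i)$ does so, and the features are Legendre polynomials. For these laws and their affine images, the algorithm uses $\mathrm{poly}(n)$ arithmetic operations.

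## 3 Offline Imitation Learning for MPC

We now turn to the setting of [1]. The dynamics are $x_{t+1}=Ax_t+Bu_t$ with $x_0\sim\mathcal D$. The constraints are $x_t\in\mathcal X$ and $u_t\in\mathcal U$, and the cost is $\sum_{t\ge0}(x_t^\top Qx_t+u_t^\top Ru_t)$. We take $(A,B)$ stabilizable and $Q,R\succ0$.

The expert is MPC for compact convex sets $\bar{\mathcal X},\bar{\mathcal U}$ that contain the origin in their interiors and satisfy

$$\bar{\mathcal X}_\varepsilon\subseteq\mathcal X,\qquad\bar{\mathcal U}_\varepsilon\subseteq\mathcal U.$$

Its terminal cost is the LQR value function, and its terminal set is the maximal admissible LQR-invariant set. With these choices, MPC respects its constraints and eventually coincides with LQR [1, 29]. Let $\tau$ be a time from which the two coincide for $\mathcal D$-almost every initial state. As in [1], we use the learned controller before time $\tau$ and LQR afterwards.

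**Corollary 3.1.** *Let $\mathcal D$ be any known log-concave distribution supported on the expert's feasible domain, and let $p=(\tau+1)(d_x+d_u)$. Then*

$$(d_x+k)^{O(k)}\ \text{ demonstrations},\qquad k=O\Big(\frac1\varepsilon\ln\frac{3p}{\varepsilon\delta}\Big),$$

*suffice for the following to hold with probability $1-\delta$ over training.*

- *The state converges to the origin from almost every initial state.*
- *With probability at least $1-\delta$ over $x_0$, we have $x_t\in\mathcal X$ and $u_t\in\mathcal U$ for all $t\ge0$.*
- *The expected infinite-horizon cost is at most $1+\delta$ times that of the expert.*

*Proof.* Apply Theorem 2.3 with $T=\tau+1$ and with $\delta/p$ in place of $\delta$. Continuing $z$ by LQR from $x_\tau$ is a linear operation, and the result converges to the origin. Its total cost is a positive semidefinite quadratic form in $z$, so (a) applies. The set $\mathcal K$ of those $z$ whose continuation stays in $\bar{\mathcal X}\times\bar{\mathcal U}$ is closed and convex, and it contains $z^\star$. By linearity, continuations of points of $\mathcal K_\varepsilon$ stay in $\bar{\mathcal X}_\varepsilon\times\bar{\mathcal U}_\varepsilon$. Now use (c). ∎

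**Remark 3.2 (Comparison with Forward-Switch).** The bound in [1] is polynomial in $1/\varepsilon$, so it is better when a small class containing the expert is available. It also controls the cost of individual trajectories, whereas ours controls the mean. Corollary 3.1 needs no such class and no interaction. Apart from the dimensions, it depends on the system only through $\tau$.

## 4 The Limits of Interaction

Interaction provably helps in some imitation problems [30]. In this section we show that, for MPC with unknown convex constraints, it can improve our worst-case bound only through the constant in the exponent.

An *interactive learner* knows $A,B,Q,R$ and $\mathcal D$, and has unlimited computation. It may start rollouts anywhere in the support of $\mathcal D$ and apply any inputs. It makes adaptive queries of two kinds.

- At a visited state, it may ask for the expert's input and optimal value. If the MPC problem is infeasible there, it is told so.
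- It may ask an arbitrary yes-or-no question about the constraints.

**Theorem 4.1 (Lower Bound).** *There is a universal $c>0$ such that the following holds for all large $d$ and all $\varepsilon\in[d^{-1/4},1/16]$. There are a noiseless system with $d_x,d_u\le2d^4$, costs $Q,R\succ0$, and a distribution $\mathcal D$ uniform on a $d$-dimensional ball, with this property.*

*For every interactive learner making at most $d^{\,c\log d/\varepsilon}$ queries, there are symmetric convex bodies $\bar{\mathcal X},\bar{\mathcal U}$ for which MPC is feasible on the support of $\mathcal D$ with $\tau=1$. Yet, with probability at least $1/2$ over training, the learned controller satisfies*

$$\mathbb P[x_1\in\bar{\mathcal X}_\varepsilon]\le1/d.$$

The proof is in Appendix C. Together with Corollary 3.1, this shows that the minimax number of queries in this regime is $d^{\Theta(\log d/\varepsilon)}$, with or without interaction.

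A learner can identify any member of a class $\Pi$ with $\lceil\log_2|\Pi|\rceil$ questions. Hence a class that contains a safe controller for each of these problems has $\ln|\Pi|\ge d^{\Omega(\log d/\varepsilon)}$, whatever its architecture.

**Remark 4.2 (The Role of Log-Concavity).** Some assumption on $\mathcal D$ is necessary. For general distributions in dimension $d$, offline imitation needs $e^{\Omega(d)}$ demonstrations for every $\varepsilon<1/6$. See Appendix C.4.

## 5 Conclusion

We have shown that, under log-concave initial states and disturbances, any expert for a linear system with convex constraints can be imitated from quasi-polynomially many offline demonstrations. The only concession is a small constraint margin. In the worst case, neither interaction nor access to optimal values changes the order of the exponent.

Two questions remain open. The first is whether suitable features can be computed in quasi-polynomial time for the uniform distribution on a given polytope. The second is whether the same sample complexity is possible when the log-concave distribution is unknown.

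## A Construction of the Noise Operator (Proof of Theorem 2.2)

Translate $\mu$ so that it is centered. Until Appendix A.4, assume that $\mu=e^{-V}dx$, where $V$ is smooth and $aI\preceq\nabla^2V\preceq a^{-1}I$ for some $a\in(0,1]$. The final bounds will not depend on $a$.

### A.1 The Moment Map

The next lemma is known in substance [4, 10, 19]. We include a proof of the exact form we need. It uses three published results.

- Between absolutely continuous probability measures with finite second moments, there is an almost everywhere unique transport map that is the gradient of a convex function [7].
- This map is $a^{-1}$-Lipschitz if the source is $e^{-U}$, the target is $e^{-W}$, and $\|y\|^2/(2a)-U$ and $W-a\|x\|^2/2$ are convex [9, 13].
- A strictly convex Alexandrov solution of $\det\nabla^2\psi=F$, with $F$ positive and locally Hölder, has locally Hölder second derivatives [8].

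**Lemma A.1.** *There is a smooth $\psi$ with $aI\preceq\nabla^2\psi\preceq a^{-1}I$ such that $\nu=e^{-\psi}dy$ is a probability measure and $\nabla\psi$ transports $\nu$ to $\mu$. Consequently,*

$$\ln\det\nabla^2\psi=V(\nabla\psi)-\psi.\tag{A.1}$$

*Proof.* Let $\mathcal C$ consist of the $C^{1,1}$ functions with these Hessian bounds and with $\psi(0)=0$, $\nabla\psi(0)=0$. It is convex and compact in $C^1_{\rm loc}$.

For $\psi\in\mathcal C$, let $Y$ have density proportional to $e^{-\psi}$, and let $\nabla\Psi$ be the convex gradient transporting its law to $\mu$. Both this map and its inverse are $a^{-1}$-Lipschitz. Thus, if $b$ minimizes $\Psi$, the function $\mathcal T\psi:=\Psi(\cdot+b)-\Psi(b)$ lies in $\mathcal C$.

Since $\mathbb E\nabla\Psi(Y)=0$, we have $\|b\|\le\|\nabla\Psi(0)\|/a\le\mathbb E\|Y\|/a^2$, which is bounded over $\mathcal C$. If $\psi_j\to\psi$, the maps $\nabla\Psi_j$ are therefore precompact. Every limit point is a convex gradient transporting the law of $Y$ to $\mu$. By uniqueness, $\mathcal T$ is continuous.

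The Schauder–Tychonoff theorem gives a fixed point, for which $\nabla\Psi=\nabla\psi(\cdot-b)$. Integration by parts gives $\mathbb E\nabla\psi(Y)=0$, so

$$a\|b\|^2\le\mathbb E\langle\nabla\psi(Y)-\nabla\psi(Y-b),b\rangle=0.$$

Hence $b=0$. Add a constant to $\psi$ to normalize $\nu$. Since $\nabla\psi$ is bi-Lipschitz, (A.1) holds almost everywhere and in the Alexandrov sense. The third result above and Schauder estimates give smoothness. ∎

### A.2 The Diffusion

Equip $\mathbb R^d$ with the measure $\nu$ and the Riemannian metric $\nabla^2\psi$. The Hessian bounds make this metric complete. Below, subscripts denote derivatives, $(\psi^{ij})=(\nabla^2\psi)^{-1}$, repeated indices are summed, and derivatives of $V$ are evaluated at $\nabla\psi$.

Put $\Gamma(f)=\psi^{ij}f_if_j$. Differentiating (A.1) shows that the generator of the form $\int\Gamma(f)\,d\nu$ satisfies

$$Lf=\psi^{ij}f_{ij}-V_jf_j,\qquad L\psi_l=-\psi_l.\tag{A.2}$$

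We recall the curvature calculation of [19, 21]. Fix a point, and change coordinates linearly so that $\nabla^2\psi=I$ there. At that point,

$$(Lf)_l=Lf_l-\psi_{ijl}f_{ij}-V_{jl}f_j.$$

Applying this to $f=\psi_m$, and then differentiating the matrix inverse, gives

$$L\psi_{lm}=\psi_{ijl}\psi_{ijm}-\delta_{lm}+V_{lm},\qquad L\psi^{lm}=\psi_{ijl}\psi_{ijm}+\delta_{lm}-V_{lm}.$$

Therefore $\Gamma_2(f):=\frac12L\Gamma(f)-\Gamma(f,Lf)$ equals

$$\sum_{i,j}\big(f_{ij}-\tfrac12\psi_{ijl}f_l\big)^2+\tfrac14\sum_{i,j}(\psi_{ijl}f_l)^2+\tfrac12V_{lm}f_lf_m+\tfrac12\Gamma(f).$$

Since $V$ is convex, $\Gamma_2\ge\frac12\Gamma$.

On a complete manifold, $L$ is essentially self-adjoint on $C_c^\infty$. The curvature bound implies that $Q_s=e^{sL}$ is a symmetric Markov semigroup with the following properties [2, Chapters 3 and 5; 31]. Here $\mathrm{dist}$ is the Riemannian distance.

- **Hypercontractivity:** $\|Q_sf\|_{r'}\le\|f\|_r$ when $r>1$ and $r'-1=e^s(r-1)$.
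- **Concentration:** $\nu(F\ge\mathbb EF+v)\le e^{-v^2/4}$ for every $1$-Lipschitz $F$ and $v\ge0$.
- **Harnack inequality:** $|Q_1f(y)|^r\le Q_1(|f|^r)(y')\,e^{\mathrm{dist}(y,y')^2/2}$ for $r\ge2$.

Let $P$ be $Q_s$ with $e^{-s}=\rho$, written in the coordinate $x=\nabla\psi(y)$. Property 1 follows from (A.2), since $\psi_l\in L^2(\nu)$. The Brascamp–Lieb inequality [6] states that $\mathrm{Var}_\nu f\le\int\Gamma(f)\,d\nu$. Thus $-L$ has spectral gap at least $1$, which gives property 2.

### A.3 Counting Eigenvalues

**Lemma A.2.** *For every integer $k\ge1$, the spectral subspace $E_k$ of $-L$ for $[0,k]$ has dimension at most $(80(d+k))^{2k}$.*

*Proof.* We first bound typical distances. Cauchy–Schwarz along a straight segment gives

$$\mathrm{dist}(y,y')^2\le\langle\nabla\psi(y)-\nabla\psi(y'),y-y'\rangle.$$

Let $m(y)=\int\mathrm{dist}(y,y')^2\,d\nu(y')$. Integration by parts gives $\mathbb E\langle\nabla\psi(Y),Y\rangle=d$, so $\mathbb Em\le2d$.

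The function $\sqrt m$ is $1$-Lipschitz. By concentration, $D=(\sqrt m-\sqrt{2d})_+$ satisfies $\mathbb ED^{4k}\le4^{2k}(2k)!\le(8k)^{2k}$. Since $m\le4d+2D^2$,

$$\|1+m\|_{2k}\le1+4d+16k\le16(d+k).\tag{A.3}$$

Every $f\in E_k$ can be written as $Q_sh$ with $h\in E_k$ and $\|h\|_2\le e^{sk}\|f\|_2$. Hypercontractivity then yields $\|f\|_r\le(r-1)^k\|f\|_2$ for all $r\ge2$.

Now take $f\in E_k$ with $\|f\|_2=1$, and write $f=Q_1h$. Then $\|h\|_r\le(e(r-1))^k$. Take logarithms in the Harnack inequality for $h$, integrate over $y'$, and use Jensen's inequality. This gives

$$|f(y)|\le\|h\|_r\,e^{m(y)/(2r)}.$$

Choosing $r=2+m(y)$, we obtain $f(y)^2\le e^{2k+1}(1+m(y))^{2k}$.

If $f_1,\dots,f_N\in E_k$ are orthonormal, then $\sum_if_i(y)^2$ is the maximum of $f(y)^2$ over unit vectors in their span. Integrating and using (A.3) gives

$$N\le e\,(16e(d+k))^{2k}\le(80(d+k))^{2k}.\qquad∎$$

This proves property 3 in the smooth case.

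### A.4 General Log-Concave Measures

For general $\mu$, convolve with $\mathcal N(0,I/j)$, multiply the density by $e^{-\|x\|^2/(2j)}$, normalize and recenter. The resulting measures have smooth potentials with Hessians between $I/j$ and $(j+1/j)I$. They converge weakly to $\mu$ and have bounded second moments. Along a subsequence, their exchangeable pairs converge weakly to an exchangeable pair $(X,X')$ with marginals $\mu$. Let $P$ be its operator.

For bounded continuous $f$, the identity $\mathbb E[(X'-\rho X)f(X)]=0$ passes to the limit by uniform integrability. This proves property 1. For bounded continuous $f$ and $g$, the inequalities

$$0\le\mathrm{Cov}(f(X),f(X'))\le\rho\,\mathrm{Var}f,\qquad|\mathbb Ef(X')g(X)|\le\|f\|_r\|g\|_{r'/(r'-1)}$$

also pass to the limit, where $r'-1=(r-1)/\rho$. By density, they give property 2 and $\|P\|_{r\to r'}\le1$.

Suppose the spectral subspace of $P$ for $(\rho^k,1]$ contains $N$ independent functions. The form $\langle Pf,f\rangle-\rho^k\|f\|_2^2$ is positive definite on their span. It stays positive definite if we replace them by close bounded continuous approximations. The corresponding form for the $j$-th pair is then positive definite for large $j$, so Lemma A.2 bounds $N$. As this holds for every $k$ and $P\succeq0$, the operator $P$ is compact. This proves property 3.

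Finally, let $i$ be the least integer with $\rho^{-i}\ge3$, so that $\rho^{-i}\le6$. Iterating hypercontractivity gives $\|P^if\|_4\le\|f\|_2$. If $P\phi=\rho^\ell\phi$, then $\|\phi\|_4\le\rho^{-i\ell}\|\phi\|_2\le6^\ell\|\phi\|_2$. ∎

## B Analysis of Spectral Cloning (Proof of Theorem 2.3)

Let $\eta=\varepsilon\delta/3$. Since $\ln(1+\varepsilon/2)\ge\varepsilon/3$, definition (2.2) gives $\rho^{k-1}\le\eta$.

Put $c_\alpha=\mathbb E[\phi_\alpha z^\star]$ and $\Sigma=\mathrm{Cov}(z^\star)$. On the range of $\Sigma$, define $\|v\|_\Sigma^2=v^\top\Sigma^+v$. We will use

$$vv^\top\preceq\|v\|_\Sigma^2\,\Sigma,\qquad\sum_{\alpha\ne0}c_\alpha c_\alpha^\top\preceq\Sigma,\tag{B.1}$$

which are the Cauchy–Schwarz and Bessel inequalities.

### B.1 The Features

For $\alpha\in\mathcal I$, write $\sigma_{t,\alpha_t}=\rho^{\ell_t}$. Then $\sum_t\ell_t<k$, and $\ell_t\ge1$ unless $\alpha_t=0$. There are at most $(T+1)^k$ possible vectors $(\lfloor\ell_t\rfloor)_t$. For $1\le j<k$, at most

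$$(80(d_x+k))^{2(j+1)}\le(80(d_x+k))^{4j}$$

basis functions at time $t$ have $\lfloor\ell_t\rfloor=j$. Multiplying gives the first bound on $M$. The second is property 3 of Theorem 2.2. By property 4 and independence, $\mathbb E\phi_\alpha^4\le\beta:=6^{4k}$ for all $\alpha\in\mathcal I$.

### B.2 Estimation

**Lemma B.1.** *With probability at least $1-\delta$, the feature coefficients in every regression are unique, and*

$$\sum_{\alpha\in\mathcal I}\|\hat c_\alpha-c_\alpha\|_\Sigma^2\le\eta^2.$$

*Proof.* The constant is a regressor at every stage. Subtracting $c_0$ from the data therefore leaves the estimation errors unchanged, and we may assume $c_0=0$. All data and coefficients then lie in the range of $\Sigma$. Let $\zeta=(\Sigma^+)^{1/2}z^\star$, so that $\mathbb E\|\zeta\|^2\le p$.

Let $Z$ and $\Phi$ be the matrices of trajectories and features, with one row per demonstration. Let $\Phi_t$ contain the columns with $t(\alpha)\ge t$. Let $\Pi_t$ project $\mathbb R^n$ onto the span of the additional regressors $(1,z_0,\dots,z_{t-1})$, and set $\Pi_0=0$. If $S_t=\Phi_t^\top(I-\Pi_t)\Phi_t/n$ is invertible, the feature coefficients are unique. For $t(\alpha)=t$ they are

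$$\hat c_\alpha=\tfrac1nZ^\top W_te_\alpha,\qquad W_t=(I-\Pi_t)\Phi_tS_t^{-1}.$$

Put $\kappa=(\beta/n)^{1/4}\le1$, and write $\hat{\mathbb E}$ for the sample mean. We need three estimates.

First, bounding the variance of each entry gives $\mathbb E\|\Phi^\top\Phi/n-I\|\le M\kappa^2$.

Second, let $t(\alpha)\ge t\ge1$ and condition on all data before time $t$. This fixes $\Pi_t$, which has rank at most $p$. The entries of $\Phi e_\alpha$ are conditionally independent and centered. Hence

$$\mathbb E\|\Pi_t\Phi e_\alpha\|^2=\mathbb E\sum_i(\Pi_t)_{ii}\Phi_{i\alpha}^2\le\sqrt{pn\beta}.$$

Summing over columns gives $\mathbb E\|\Pi_t\Phi_t\|/\sqrt n\le\sqrt M\,p^{1/4}\kappa$.

Third, split $\phi_\alpha$ according to whether $|\phi_\alpha|\le b$, where $b=(\beta n)^{1/4}$. A variance bound for the first part and Cauchy–Schwarz for the second give

$$\mathbb E\|(\hat{\mathbb E}-\mathbb E)\phi_\alpha\zeta\|\le b\sqrt{p/n}+2\sqrt{p\beta}/b=3\sqrt p\,\kappa.$$

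By Markov's inequality, with probability at least $1-\delta$ we have both $\hat{\mathbb E}\|\zeta\|^2\le2p/\delta$ and

$$\Big\|\frac{\Phi^\top\Phi}n-I\Big\|+\sum_t\frac{\|\Pi_t\Phi_t\|}{\sqrt n}+\sum_{\alpha\in\mathcal I}\|(\hat{\mathbb E}-\mathbb E)\phi_\alpha\zeta\|\le\gamma:=\frac{10Mp^2\kappa}\delta.$$

Since $1/\delta\le1/\eta\le e^{k/3}$, a large enough $C$ ensures $n\ge3600^2\beta M^6p^{10}/(\delta^6\eta^4)$. Equivalently, $36M\gamma^2p/\delta\le\eta^2$. In particular, $\gamma\le1/4$. Thus $\|S_t-I\|\le\gamma$, and

$$\frac{\|W_t-\Phi_t\|}{\sqrt n}\le\sqrt{1+\gamma}\,\frac\gamma{1-\gamma}+\gamma\le3\gamma.$$

It follows that $\|\hat c_\alpha-c_\alpha\|_\Sigma\le\gamma+3\gamma\sqrt{2p/\delta}\le6\gamma\sqrt{p/\delta}$. Squaring and summing proves the lemma. ∎

From now on, fix demonstrations for which the lemma holds.

### B.3 Causality and Dynamics

The blocks $z_s$ with $s<t$ are regressors at stage $t$. Their feature coefficients are therefore zero, so $\hat c_\alpha$ vanishes before time $t(\alpha)$. Hence $\hat z_t$ depends only on $w_0,\dots,w_t$.

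Write (2.1) as $\mathcal Fz=w$ with $\mathcal F$ linear, and expand $w=\sum_\alpha b_\alpha\phi_\alpha$. By property 1 of Theorem 2.2, $w_s-\mathbb Ew_s$ is a combination of features that depend only on $w_s$ and have eigenvalue $\rho$. Thus $b_\alpha\ne0$ implies $\alpha\in\mathcal I$ and $\theta_\alpha=1$.

Least squares is linear in the response, so $\mathcal F\hat c_\alpha$ is the coefficient of $\phi_\alpha$ in the stage-$t(\alpha)$ regression of $w$. That regression is exact. Each $w_s$ with $s<t(\alpha)$ is a linear function of the past trajectory, and each remaining $w_s$ is a combination of the constant and the available features. By uniqueness, $\mathcal F\hat c_\alpha=b_\alpha$. Therefore $\mathcal F\hat z=w$, and $\hat z$ is the closed-loop trajectory.

### B.4 Cost and Constraints

Let $J(z)=z^\top Hz$ and $\tilde z=\sum_{\alpha\in\mathcal I}\theta_\alpha\phi_\alpha c_\alpha$. Since $\theta_\alpha\le1$, Bessel's inequality gives $\mathbb EJ(\tilde z)\le\mathbb EJ(z^\star)$. By (B.1) and Lemma B.1,

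$$\mathbb EJ(\hat z-\tilde z)\le\eta^2\,\mathrm{tr}(H\Sigma)\le\eta^2\,\mathbb EJ(z^\star).$$

The triangle inequality and $(1+\eta)^2\le1+\delta$ prove (a).

Now let $\mathcal K$ be a closed convex set containing $z^\star$ almost surely. The trajectory

$$\bar z:=\sum_\alpha\sigma_\alpha\phi_\alpha c_\alpha=(P_0\otimes\dots\otimes P_{T-1})\,\mathbb E[z^\star\mid w]$$

is an average of points of $\mathcal K$, and so is $c_0$. Since $1/\rho=1+\varepsilon/2$,

$$z^\circ:=\sum_\alpha\theta_\alpha\phi_\alpha c_\alpha=\bar z+\tfrac\varepsilon2(\bar z-c_0)\in\mathcal K_{\varepsilon/2}\quad\text{almost surely}.$$

Let $\Delta=\hat z-z^\circ$. Outside $\mathcal I$ we have $\theta_\alpha\le\rho^{k-1}\le\eta$. Orthogonality, (B.1) and Lemma B.1 give

$$\mathbb E\,\Delta\Delta^\top\preceq2\eta^2\Sigma.\tag{B.2}$$

For a slab, $a^\top\Sigma a\le(h-l)^2/4$. Hence $|a^\top\Delta|>\varepsilon(h-l)/2$ has probability at most $2\eta^2/\varepsilon^2\le\delta$. This proves (b).

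For (c), we claim that $\|v\|_\Sigma\le1$ implies $v\in\frac12(\mathcal K-\mathcal K)$. Let $g=v^\top\Sigma^+(z^\star-c_0)$. Then $v=\mathbb E[gz^\star]$, $\mathbb Eg=0$ and $\mathbb Eg^2\le1$. Splitting $g$ into its positive and negative parts gives $v=(\mathbb Eg_+)(z'-z'')$, with $z',z''\in\mathcal K$ and $\mathbb Eg_+\le1/2$. This proves the claim.

Consequently, $\hat z\in\mathcal K_\varepsilon$ whenever $\|\Delta\|_\Sigma\le\varepsilon$. By (B.2), this condition fails with probability at most $2p\eta^2/\varepsilon^2\le p\delta$. ∎

## C The Lower Bound (Proof of Theorem 4.1)

We hide a random polynomial map in the constraints. Every safe input must correlate with a companion polynomial, about which few queries reveal little. Throughout, $d$ is large and $\mathsf B$ is the unit ball of $\mathbb R^d$.

### C.1 A Random Polynomial Map

Set $a=2\lfloor1/(16\varepsilon)\rfloor$, $r=\lfloor\frac18\log_9d\rfloor$ and $m=ar$. Then $m=\Theta(\log d/\varepsilon)$ and $16\le m\le\sqrt d$. Define

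$$g(s)=s\sum_{i=r}^{2r-1}\binom{2r-1}is^{ai}(1-s^a)^{2r-1-i}=:\sum_jg_js^j.$$

The sum over $i$ is the probability that a majority of $2r-1$ coins of bias $s^a$ land heads. For $|s|\le1$ it lies in $[0,1]$, and it is at least $1/2$ when $s^a\ge1/2$. Hence

$$|s-g(s)|\le2^{-1/a}\le1-\tfrac1{2a}\le1-4\varepsilon\qquad(|s|\le1).\tag{C.1}$$

All monomials of $g$ have degree between $m+1$ and $J:=2m=O(d^{1/4}\log d)$. Moreover, $\Lambda:=\sum_j|g_j|\le9^r\le d^{1/8}$.

For $\omega\in\mathsf B$, define

$$\chi(\omega)=\bigoplus_j\sqrt{|g_j|/\Lambda}\;\omega^{\otimes j},\qquad\chi'(\omega)=\bigoplus_j\mathrm{sign}(g_j)\sqrt{|g_j|/\Lambda}\;\omega^{\otimes j}.$$

Then $\langle\chi'(\omega),\chi(\omega')\rangle=g(\langle\omega,\omega'\rangle)/\Lambda$. Let $\mathcal V$ consist of the vectors $\chi(\omega)$, $\chi'(\omega)$ and $J^{-2}\partial_e^2\chi(\omega)$, for $\omega,e\in\mathsf B$. They have norm at most $1$, are $d$-Lipschitz in $(\omega,e)$, and lie in a space of dimension at most $d^d$.

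Let $G$ be a matrix on this space with $q=d^4$ rows and independent $\mathcal N(0,1/q)$ entries. With probability $1-o(1)$,

$$|\langle Gv,Gv'\rangle-\langle v,v'\rangle|\le d^{-1/2}\quad\text{for all }v,v'\in\mathcal V.\tag{C.2}$$

Indeed, for a fixed pair, an error above $\frac12d^{-1/2}$ has probability $e^{-\Omega(d^3)}$ by chi-square concentration. A $d^{-3d}$-net of the parameters has size $e^{O(d^2\log d)}$. Markov's inequality gives $\|G\|\le d^d$ with probability $1-o(1)$, which extends the estimate from the net to all of $\mathcal V$.

### C.2 The MPC Problem

The state is $x=(\xi,\xi',y)\in\mathbb R^{d+1}\times\mathbb R^{d+1}\times\mathbb R^{q+1}$. Under the input $u\in\mathbb R^{q+1}$, its successor is $(0,\xi,u)$. The initial state is $((1,\omega),0,0)$, with $\omega$ uniform on $\mathsf B$. The costs are $Q=I$ and $R=\mathrm{diag}(I_q,d)$.

For $G$ satisfying (C.2), put

$$h(\omega)=(G\chi(\omega),\,1+\|\omega\|^2),\qquad K=\mathrm{conv}\{\pm(1,\omega,h(\omega)):\omega\in\mathsf B\}.$$

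Take $\bar{\mathcal X}=([-1,1]\times\mathsf B)\times K$ and $\bar{\mathcal U}=\{\|u\|\le3\}$. Almost surely, the coordinate functions of $(1,\omega,h(\omega))$ are linearly independent, so $K$ has nonempty interior.

The LQR gain is zero. For any prediction horizon, MPC at a feasible state minimizes

$$2\|u_{1:q}\|^2+(d+1)u_{q+1}^2\quad\text{subject to }(\xi,u)\in K,$$

and all its later inputs are zero. In particular, $\tau=1$.

**The Expert's Input:** We claim that the minimizer at $\xi=(1,\omega)$ is $h(\omega)$. Any feasible input equals $\mathbb Eh(\omega')$ for a random $\omega'\in\mathsf B$ with mean $\omega$. Let $v=\mathbb E\|\omega'-\omega\|^2$. Compared with $h(\omega)$, the last coordinate increases by $v$. By Taylor's theorem and (C.2), the first $q$ coordinates move by at most $J^2v$ in norm. The cost therefore increases by at least $(2d-8J^2)v$, which is positive unless $v=0$.

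**Safe Inputs:** Suppose $x_1\in\bar{\mathcal X}_\varepsilon$, that is, $(1,\omega,u)\in(1+2\varepsilon)K$. Then $\|u_{1:q}\|\le2$. By (C.1) and (C.2), the linear functional

$$(s,\omega',u')\mapsto\langle\omega,\omega'\rangle-\Lambda\langle G\chi'(\omega),u'_{1:q}\rangle$$

is at most $1-4\varepsilon+\Lambda d^{-1/2}\le1-\frac72\varepsilon$ on $K$. It is therefore at most $1-\frac32\varepsilon$ on $(1+2\varepsilon)K$. If $\|\omega\|^2\ge1-\varepsilon/2$, which fails with probability at most $e^{-\varepsilon d/4}$, we conclude that

$$\langle G\chi'(\omega),u_{1:q}\rangle\ge\varepsilon/\Lambda.\tag{C.3}$$

### C.3 What Queries Reveal

Let $n=\lfloor d^{m/8}\rfloor$ be the query budget, so $n\ge d^2$. Put $\lambda=\|\mathbb E\chi'(\omega)\chi'(\omega)^\top\|$. Bounding the operator norm by the Frobenius norm gives, for independent $\omega$ and $\omega'$,

$$\lambda^2\le\mathbb E\langle\omega,\omega'\rangle^{2m}\le\frac{(2m-1)!!}{d^m}\le\Big(\frac md\Big)^m.$$

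Hence $\lambda\le d^{-m/4}\le n^{-2}$.

An expert query at time $0$ reveals only $G\chi(\omega)$. At later times $\xi=0$. If the state is then feasible, the expert's input is zero and the optimal value is $\|\xi'\|^2+\|y\|^2$. Such a query reveals just one bit. The learner thus receives at most $n$ evaluations of $G\chi$ and at most $n$ bits.

Fix the learner's training randomness, and replace the bits it receives by a fixed string in $\{0,1\}^n$. In this experiment we do not condition $G$ on (C.2). Let $\Pi$ project onto the span of the queried vectors $\chi(\omega)$. Orthogonalize these vectors in order. Each new direction is determined by earlier answers, so its image under $G$ is a fresh $\mathcal N(0,I/q)$ vector. This has two consequences.

- We have $\|G\Pi\|_F^2\le4n$, except with probability $e^{-qn/2}$.
- Given the answers, $G(I-\Pi)$ has the law of $G'(I-\Pi)$, where $G'$ is an independent copy of $G$.

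Let $v(\omega)$ be the first $q$ coordinates of the learned controller's first input, replaced by zero when their norm exceeds $2$. Define a seminorm on matrices by

$$S(F)^2=\mathbb E\langle F\chi'(\omega),v(\omega)\rangle^2,$$

where the expectation is over a test rollout. Then $S(F)\le2\sqrt\lambda\|F\|_F$. The first consequence gives $S(G\Pi)\le4\sqrt{\lambda n}\le4/d$.

By the second, $S(G(I-\Pi))$ has conditional mean at most $2/\sqrt q$. It is a $2\sqrt{\lambda/q}$-Lipschitz function of standard Gaussian variables. It therefore exceeds $4/\sqrt q$ with probability at most $e^{-1/(2\lambda)}\le e^{-n^2/2}$.

Take a union bound over all $2^n$ strings, one of which contains the true answers. With probability $1-o(1)$, both (C.2) and $S(G)\le5/d$ hold for the actual learner. By (C.3) and Markov's inequality,

$$\mathbb P[x_1\in\bar{\mathcal X}_\varepsilon]\le e^{-\varepsilon d/4}+\frac{25\Lambda^2}{\varepsilon^2d^2}\le e^{-d^{3/4}/4}+25d^{-5/4}\le\frac1d.$$

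Averaging over the learner's randomness gives a fixed $G$ for which this holds with probability at least $1/2$. Finally, $n\ge d^{\,c\log d/\varepsilon}$ for a universal $c>0$. ∎

### C.4 Proof of Remark 4.2

By Hoeffding's inequality, there are $N=\lfloor e^{d/64}\rfloor$ unit vectors $\omega_i\in\mathbb R^d$ with $|\langle\omega_i,\omega_j\rangle|\le1/4$ for $i\ne j$. Use the dynamics above with $\xi\in\mathbb R^d$ and a scalar input, and draw the initial $\xi$ uniformly from these vectors. For independent uniform signs $b_i$, let $K=\mathrm{conv}\{\pm(\omega_i,b_i)\}$ and $\bar{\mathcal X}=\mathsf B\times K$. The only feasible input at $\omega_i$ is $b_i$.

The functional $\langle\omega_i,\xi\rangle-b_iu/4$ is at most $3/4$ on $K$. For $\varepsilon<1/6$, the condition $(\omega_i,u)\in(1+2\varepsilon)K$ therefore forces $b_iu>0$. After at most $N/2$ demonstrations, at least half the signs are independent of the data. Hence, for some choice of signs, the learner violates the relaxed constraint with probability at least $1/4$. ∎
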